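# The Discrete Basis Problem and the Order of Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how good a discrete basis can be if it is computed only from the supports of itemsets with at most $t$ items, that is, from association rules of order $t$. Running time is not restricted. For the Discrete Basis Problem with $k$ basis vectors, every such algorithm has approximation ratio $\Omega(2^{k/2}/(k^{3/2}t^2))$, already on matrices with at most $2^k$ columns. The resulting threshold $t\approx2^{k/4}$ has the right exponent: with $d$ columns, order $O(2^{k/4}(k+\log d)^3)$ suffices for ratio $O(k\log d)$.

For the two disjoint variations we determine, for every $t\ge2$, the best ratio that holds for all $k$. It is $2$ for pairwise information and $1+(2\beta+o(1))/t$ for large $t$, where $\beta\approx0.2802$ is Bernstein's constant. The lower bounds are unconditional and hold for randomized algorithms.

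**Keywords:** discrete basis, association rules, $k$-medians, polynomial approximation.

## 1 Introduction

The Discrete Basis Problem (DBP) asks for $k$ Boolean vectors whose disjunctions approximate the rows of a Boolean matrix. Miettinen's thesis [Mie05] gives two algorithms, both built on co-occurrences of pairs of columns. Association makes its candidate vectors by thresholding the accuracies of pairwise rules. LocalSearch, meant for disjoint bases, clusters the columns by their pairwise distances.

The thesis shows a small matrix on which the accuracies fail. It also leaves open whether re-selecting the medians removes a factor 2 from the guarantee of LocalSearch. Two improvements suggest themselves: process the pairwise counts better, or count larger itemsets. We determine how far these can go.

For general bases, itemsets of exponential size are needed. On matrices with at most $2^k$ columns, the ratio drops from exponential to $O(k^2)$ at size $2^{k/4+o(k)}$. For disjoint bases the best ratio is the value of a one-dimensional polynomial approximation problem. In particular, no method based on the distances between columns can remove the factor 2.

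These results concern information. Our lower bounds use matrices with very many rows, and our matching algorithms use exhaustive search.

Section 2 defines the model and proves the lower bounds. Section 3 discusses related work. Section 4 gives the algorithms, and Section 5 lists open problems.

### 1.1 Notation

We write $[d]=\{1,\dots,d\}$ and use $\operatorname{dist}$ for the $L_1$-distance. Logarithms are binary, except for $\ln$. Polynomials on $\{0,1\}^d$ are real and multilinear.

For a basis $\mathbf B$, let $W(\mathbf B)$ be the set of disjunctions of its subsets, including the zero vector. A basis with $k$ vectors has $|W(\mathbf B)|\le2^k$. The loss on $\mathbf C\in\{0,1\}^{n\times d}$ is
$$\ell(\mathbf C,\mathbf B)=\sum_{\text{rows }\mathbf c}\operatorname{dist}(\mathbf c,W(\mathbf B)).$$
Its minimum over feasible bases with $k<\min\{n,d\}$ vectors is $\mathrm{OPT}_k(\mathbf C)$. In the DBP every basis is feasible. In the Disjoint Discrete Basis Problem (DDBP) the basis vectors must be disjoint, and in the Discrete Basis Partition Problem (DBPP) they must partition the columns. As in [Mie05], only $\mathbf B$ is asked for, and it is evaluated with its best usage.

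## 2 Lower bounds

Section 2.1 defines algorithms of order $t$. Section 2.2 treats the DBP, and Section 2.3 its disjoint variations.

### 2.1 Problem definition

The *support* of an itemset $I\subseteq[d]$ is the number of rows that have 1s in all columns of $I$. The empty itemset has support $n$.

**Definition 2.1 (order and ratio).** The *$t$-profile* of $\mathbf C$ lists the supports of all itemsets with at most $t$ items. An *algorithm of order $t$* receives $k$, $d$ and the $t$-profile, and returns a basis $\mathbf B$. It may be randomized. It has *ratio* $\rho$ if $\mathbb E\,\ell(\mathbf C,\mathbf B)\le\rho\,\mathrm{OPT}_k(\mathbf C)$ for all $\mathbf C$.

The $t$-profile determines the accuracy of every rule with at most $t$ items. It also determines $\sum_{\mathbf c}Q(\mathbf c)$ for every polynomial $Q$ of degree at most $t$.

We build matrices from formal combinations of rows. Let $\langle Z\rangle$ be the row whose 0s are exactly the columns in $Z$. For $\nu=\sum_Z\nu(Z)\langle Z\rangle$ with rational coefficients, put
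$$\nu(Q)=\sum_Z\nu(Z)Q(\langle Z\rangle),\qquad \operatorname{cost}(\nu)=\sum_{|Z|\ge2}|\nu(Z)|\,|Z|.$$
Let $|\nu|$ be the combination with coefficients $|\nu(Z)|$. Write $\nu\equiv_t\nu'$ if $\nu(Q)=\nu'(Q)$ for all $Q$ of degree at most $t$.

After multiplication by a large common denominator, finitely many nonnegative combinations become matrices with more than $k$ rows. Equivalent combinations get the same $t$-profile, and all losses are scaled by the same factor. We therefore treat such combinations as matrices.

### 2.2 The general case

The first lemma shows that a little noise can hide many rows from the profile.

**Lemma 2.2.** *Let $t\ge2$, and let $A_1,\dots,A_m,A'_1,\dots,A'_m$ be pairwise disjoint sets of $s$ columns each. There is a combination $\nu$ with $\operatorname{cost}(\nu)\le8t^2ms$ and*
$$\sum_{a,b}\langle A_a\cup A'_b\rangle-m\sum_a\langle A_a\rangle-m\sum_b\langle A'_b\rangle\equiv_t\nu .$$

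*Proof.* For distinct nodes $p_0,\dots,p_{t-1}$, Lagrange interpolation gives numbers $\lambda_i$ such that $h'(0)=\sum_i\lambda_ih(p_i)$ whenever $\deg h<t$.

First take $p_i=\frac12(1-\cos\frac{i\pi}{t-1})$. The Lagrange formula shows that $\lambda_i$ has sign $(-1)^{i+1}$. The Chebyshev polynomial $h(p)=T_{t-1}(1-2p)$ has $h(p_i)=(-1)^i$ and $h'(0)=-2(t-1)^2$. Hence $\sum|\lambda_i|=2(t-1)^2$. Now move the nodes slightly to rational points of $(0,1]$. The $\lambda_i$ become rational, and $\sum|\lambda_i|\le2t^2$.

Consider any $u$ disjoint sets $X_1,\dots,X_u$ of size $s$. Choose each independently with probability $p$, and let $\mu_p$ be the distribution of the row whose 0s form the union of the chosen sets. Then $\operatorname{cost}(\mu_p)\le pus$.

If $\deg Q\le t$, then $\mu_p(Q)$ is a polynomial in $p$ of degree at most $t$. Its coefficient of $p^2$ is $\Gamma(Q)$, where
$$\Gamma=\sum_{a<b}\big(\langle X_a\cup X_b\rangle-\langle X_a\rangle-\langle X_b\rangle+\langle\emptyset\rangle\big).$$
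Apply the formula for $h'(0)$ to $h(p)=(\mu_p(Q)-\mu_0(Q))/p$. This gives
$$\Gamma\equiv_t\sum_i\frac{\lambda_i}{p_i}\big(\mu_{p_i}-\langle\emptyset\rangle\big),$$
and the right side has cost at most $2t^2us$.

Use this for all $2m$ sets, and subtract the same relation for the sets $A_a$ alone and for the sets $A'_b$ alone. Only the mixed pairs remain, and the total cost is at most $8t^2ms$. The term $m^2\langle\emptyset\rangle$ can be moved into $\nu$ at no cost. ∎

The next lemma turns hidden rows into a lower bound.

**Lemma 2.3.** *Let $d>k$, and let $\mathcal Z_1,\dots,\mathcal Z_L$ be collections of $N$ sets of columns each. Suppose that*

1. *for each $i$, some basis with $k$ vectors represents exactly all rows $\langle Z\rangle$ with $Z\in\mathcal Z_i$ or $|Z|\le1$;*
2. *for each $i$, we have $\sum_{Z\in\mathcal Z_i}\langle Z\rangle\equiv_t\nu_i$ with $\operatorname{cost}(\nu_i)\le E$; and*
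3. *for every basis $\mathbf B$ with at most $K$ vectors, at least $\gamma LN$ pairs $(i,Z)$ with $Z\in\mathcal Z_i$ have $\langle Z\rangle\notin W(\mathbf B)$.*

*Then every algorithm of order $t$ that returns at most $K$ vectors has ratio at least $\gamma N/((L+1)E)$.*

*Proof.* Put
$$\mathbf C_i=\sum_{Z\in\mathcal Z_i}\langle Z\rangle+\Big(\sum_j|\nu_j|-\nu_i\Big).$$
Both parts are nonnegative, and $\mathbf C_i\equiv_t\sum_j|\nu_j|$. So the distribution of the output does not depend on $i$. By condition 3, the expected loss is at least $\gamma N$ for some $i$.

On the other hand, take the basis of condition 1. Approximate each row $\langle Z\rangle$ of the second part with $|Z|\ge2$ by $\langle\emptyset\rangle$. This shows that $\mathrm{OPT}_k(\mathbf C_i)\le(L+1)E$. ∎

We describe a basis by giving each column a *label*, the set of basis vectors to which it belongs. The disjunction of all vectors outside a set $T$ has its 0s exactly in the columns whose labels are contained in $T$.

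**Theorem 2.4.** *There is a constant $c>0$ such that, for all sufficiently large $k$ and all $t\ge2$, every algorithm of order $t$ for the DBP has ratio at least*
$$c\,\frac{2^{k/2}}{k^{3/2}\,t^2}.$$
*This holds already on matrices with at most $2^k$ columns.*

*Proof.* Let
$$h=\lfloor k/2\rfloor-1,\qquad m=\binom h{\lfloor h/2\rfloor}=\Theta(2^{k/2}/\sqrt k),\qquad L=\lceil2^{k+1}/m^2\rceil=\Theta(k).$$
Take $L$ blocks of columns, each consisting of two halves of $m$ columns. For large $k$ we have $k<2Lm\le m^2\le2^k$. Let $\mathcal Z_i$ consist of the $N=m^2$ pairs with one column from each half of block $i$.

For condition 1, index the basis vectors by two disjoint $h$-sets $H,H'$ and two further elements $\sigma,\tau$. If $k$ is odd, add a zero vector. Let $S$ and $S'$ range over the $\lfloor h/2\rfloor$-subsets of $H$ and $H'$. Label the two halves of block $i$ by the sets $S\cup\{\sigma\}$ and $S'\cup\{\sigma\}$, respectively. Give the other columns distinct labels $S\cup S'\cup\{\tau\}$.

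The labels are nonempty and none contains another, so all rows with at most one 0 are represented. Taking $T=S\cup S'\cup\{\sigma\}$ gives the rows of $\mathcal Z_i$.

Condition 2 holds with $E=8t^2m$ by Lemma 2.2 with $s=1$, since rows with one 0 have no cost. The $Lm^2\ge2^{k+1}$ pairs are distinct, so condition 3 holds with $K=k$ and $\gamma=1/2$. Lemma 2.3 gives the ratio $m/(16(L+1)t^2)$. ∎

A weaker bound survives even if the algorithm may return superpolynomially many vectors.

**Theorem 2.5.** *For all sufficiently large $k$, every algorithm of order at most $2^{\sqrt k/4}$ that returns at most $2^{\sqrt k/4}$ vectors has ratio at least $2^{\sqrt k/2}$ against $\mathrm{OPT}_k$ in the DBP.*

*Proof.* Let $t=\lfloor2^{\sqrt k/4}\rfloor$, $r=\lceil\sqrt k/4\rceil$, $K=2^r$ and $h=\lfloor k/(2r)\rfloor$. Let $m=\binom h{\lfloor h/2\rfloor}=2^{(2-o(1))\sqrt k}$. The columns are the $d=(2m)^r$ points of $(A\cup A')^r$, where $A$ and $A'$ are disjoint copies of $\mathbb Z_m$. An *$i$-box* is a set
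$$\{a_1,b_1\}\times\dots\times\{a_i,b_i\}\times\{x_{i+1}\}\times\dots\times\{x_r\},\qquad a_j\in A,\ b_j\in A'.$$
Each $\mathcal Z_i$ will be the image of the $N=m^{2r}$ $r$-boxes under a permutation of the columns. It suffices to check conditions 1 and 2 for the identity permutation.

*Condition 1.* For each coordinate reserve two new $h$-sets of basis vectors. Label the values in $A$ by the $\lfloor h/2\rfloor$-subsets of the first, and the values in $A'$ by those of the second. A column gets the union of the labels of its coordinates. If $T$ is the union of the labels of the columns in a box, then exactly those columns have labels inside $T$. Single columns are 0-boxes, and $T=\emptyset$ gives $\langle\emptyset\rangle$.

*Condition 2.* Let $\mu_i$ be $m^{r-i}$ times the sum of $\langle Z\rangle$ over all $i$-boxes. Fix the pairs in the coordinates before $i$ and the points in the coordinates after $i$. This leaves $2m$ disjoint $(i-1)$-boxes of size $2^{i-1}$, to which Lemma 2.2 applies. There are $m^{2i-2}(2m)^{r-i}$ such choices. Hence $\mu_i-\mu_{i-1}$ is equivalent to a combination of cost at most
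$$m^{r-i}\cdot m^{2i-2}(2m)^{r-i}\cdot8t^2m\,2^{i-1}=4Kt^2m^{2r-1}.$$
Since $\mu_0$ has no cost, we can take $E=4rKt^2m^{2r-1}$.

*Condition 3.* Fix a basis $\mathbf B$ with $K$ vectors. Call a permutation $\pi$ *good* if $\langle\pi(Z)\rangle\in W(\mathbf B)$ for at least half of the $r$-boxes $Z$.

The differences $(b_j-a_j)_j$ split the $r$-boxes into $m^r$ classes, each consisting of $m^r$ disjoint boxes of size $K$. For a good $\pi$, some class contains $u=\lceil m^r/2\rceil$ represented boxes. For $u$ given disjoint boxes and a random $\pi$, this has probability at most
$$2^{Ku}\,\frac{(K!)^u\,(d-uK)!}{d!}\le\frac{(2K)^{uK}}{(uK)!}\le\Big(\frac{2\mathrm e}u\Big)^{uK}\le2^{-2d},$$
because $uK\ge d/2$ and $u\ge32\mathrm e$. There are at most $m^r2^{m^r}\le2^d$ choices of the boxes. Thus $\pi$ is good with probability at most $2^{-d}$.

Choose $L=4K$ independent permutations. The probability that half of them are good for some basis is at most $2^{Kd}\,2^{4K}\,2^{-2Kd}<1$. So some choice satisfies condition 3 with $\gamma=1/4$.

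Lemma 2.3 now gives the ratio $m/(16rK(4K+1)t^2)=2^{(1-o(1))\sqrt k}$. ∎

Association is not literally of order 2, because its greedy phase reads the rows while choosing among the candidates. For small $t$, such a phase does not help.

**Theorem 2.6.** *Let $t\ge2$ and $d>k>1+\mathrm e(t+1)^2\ln d$. Suppose that an algorithm computes at most $N$ candidate vectors from the $t$-profile, and then chooses at most $K$ of them with full access to the matrix. If $(N+1)^K<2^d$, then it has no finite ratio for the DBP.*

*Proof.* Put each of $k-1$ basis vectors into each label independently with probability $1/(t+1)$. A given label lies in the union of $t$ given others with probability at most $\exp(-(k-1)/(\mathrm e(t+1)))<d^{-(t+1)}$. So for some choice of labels this never happens, and then all rows with at most $t$ zeros are represented.

By Möbius inversion, every row $\langle Z\rangle$ is $\equiv_t$ to an integer combination $\nu_Z$ of rows with at most $t$ zeros. For a large integer $H$, the matrices
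$$\mathbf C_Z=\langle Z\rangle-\nu_Z+H\sum_{|Y|\le t}\langle Y\rangle,\qquad Z\subseteq[d],$$
all have the same $t$-profile. Adding $\langle Z\rangle$ to the basis shows that $\mathrm{OPT}_k(\mathbf C_Z)=0$.

The candidates do not depend on $Z$, and at most $(N+1)^K<2^d$ vectors are disjunctions of at most $K$ candidates. So for some $Z$ the expected loss is positive. ∎

Over all thresholds, Association makes at most $d^2$ candidates. The theorem applies to it with $t=2$ and $d=2^{\Theta(k)}$, whatever rule replaces the greedy choice.

### 2.3 The disjoint version

Let $\varphi(p)=\min\{p,1-p\}$. Consider a disjoint basis containing a set $X$, and a row in which a fraction $p$ of the columns of $X$ are 1s. The error of this row on $X$ is $|X|\varphi(p)$.

**Definition 2.7.** For $t\ge2$, let $\rho_t$ be the least $\rho$ for which some polynomial $P$ of degree at most $t$ satisfies $\varphi\le P\le\rho\varphi$ on $[0,1]$.

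We use two classical facts. First, the least uniform error $E_t$ in approximating $|x|$ on $[-1,1]$ by a polynomial of degree $t$ satisfies $tE_t\to\beta\approx0.2802$ [Ber14]. Second, by Jackson's theorem, a function with a Lipschitz derivative can be approximated within $O(t^{-2})$ [Riv69].

**Lemma 2.8.** *We have $\rho_2=\rho_3=2$, $\rho_4=\rho_5=(17+7\sqrt7)/27\approx1.316$, and $\rho_t=1+(2\beta+o(1))/t$.*

*Proof.* Put $x=2p-1$. By symmetrization we may take $P$ even in $x$, and it must vanish at $x=\pm1$. Write $P=\frac12(1-x^2)R(x^2)$. We must minimize the ratio between the maximum and the minimum of $(1+x)R(x^2)$ on $[0,1]$.

For constant $R$ this ratio is 2. For $R(z)=1-z/2$ the minimum is 1, attained at both endpoints. The maximum is $(17+7\sqrt7)/27$, attained at $x_0=(\sqrt7-1)/3$. For $R(z)=1-cz$ with $c<1/2$, the ratio of the values at $x_0$ and $0$ is larger. With $c>1/2$, the same holds for $x_0$ and $1$.

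For the last claim, let $\psi(x)=1-|x|$, and let $\delta_t$ be the least relative error in approximating $\psi$ with degree $t$. Then $\rho_t=(1+\delta_t)/(1-\delta_t)$, and $\delta_t\ge E_t$ because $\psi\le1$.

Conversely, fix $j$ and put $\chi=(1-x^2)^j$. Then $\psi=\chi\psi+(1-x^2)G$, where $G=(1-\chi)/(1+|x|)$. The function $G$ has a Lipschitz derivative, since $x^2$ divides $1-\chi$. On the right side, replace $\psi$ and $G$ by their best approximations of degrees $t-2j$ and $t-2$. This gives
$$\delta_t\le E_{t-2j}\max_x\,(1+|x|)(1-x^2)^{j-1}+O_j(t^{-2}).$$
The maximum tends to 1 as $j\to\infty$. Hence $t\delta_t\to\beta$. ∎

**Lemma 2.9.** *If $1\le\rho<\rho_t$, there are two distributions on $[0,1]$ with the same first $t$ moments, under which the means of $\varphi$ satisfy $\varphi^+>\rho\varphi^-$. Both have finitely many atoms, with rational positions and weights.*

*Proof.* No polynomial of degree at most $t$ satisfies $\varphi(p)\le P(p)\le\rho\varphi(p)$ at all rational $p\in[0,1]$. The inequalities at $t+1$ points define a compact set of polynomials, so finitely many points already give an infeasible system.

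Farkas' lemma gives nonnegative rational weights $u,v$ on these points with $\sum u(p)p^j=\sum v(p)p^j$ for $0\le j\le t$, and $\sum u\varphi>\rho\sum v\varphi$. Normalize the weights. ∎

**Example 2.10.** For $t=2$, let the first distribution put weight $4\eta(1-\eta)$ on $1/2$ and split the rest evenly between 0 and 1. Let the second be uniform on $\{\eta,1-\eta\}$, with $\eta<1/2$. Their first two moments agree, and $\varphi^+/\varphi^-=2(1-\eta)$. □

**Theorem 2.11.** *For every $t\ge2$ and $\rho<\rho_t$, there is a $k$ such that no algorithm of order $t$ has ratio $\rho$ for the DBPP, or for the DDBP, with $k$ basis vectors.*

*Proof.* We may assume $\rho\ge1$. Take the two distributions of Lemma 2.9. The columns are the $d=q^r$ points of $[q]^r$, and $k=q^{r-1}$.

A random *row of type $i$* with parameter $p$ is made as follows. Give each value in $[q]$ an independent bit that is 1 with probability $p$. Column $x$ gets the bit of $x_i$.

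For $a\in[r]$, let $\mathbf C_a$ be the sum of $r$ row distributions, one of each type. For type $a$, draw $p$ from the second distribution. For the other types, draw it from the first.

If an itemset has $j$ distinct $i$th coordinates, type $i$ contributes $\mathbb E\,p^j$ to its support. So all the $\mathbf C_a$ have the same $t$-profile.

Partition the columns into the $k$ lines in direction $a$. Rows of the other types are constant on these lines. Since $\varphi$ is concave, type $a$ contributes at most $d\varphi^-$ to the loss. Thus $\mathrm{OPT}_k(\mathbf C_a)\le d\varphi^-$ in both problems.

Now fix any disjoint basis, and regard the uncovered columns as one more part. There are at most $k+1$ parts, and each row is approximated by a constant on each part.

Fix $\delta>0$. For a part $X$, let $X_i$ consist of the columns whose $i$th coordinate is shared by at most $\delta|X|$ columns of $X$. In each coordinate, fewer than $1/\delta$ values occur more often than that. Hence
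$$\sum_i|X_i|\ge|X|-\delta^{-r}.$$

In a row of type $i$ with parameter $p$, the number of 1s in $X_i$ has mean $p|X_i|$ and variance at most $\delta|X|^2/4$. The expected error of this row on $X$ is therefore at least $|X_i|\varphi(p)-\sqrt\delta\,|X|/2$. Each type uses the first distribution for $r-1$ values of $a$, so
$$\frac1r\sum_a\ell(\mathbf C_a,\mathbf B)\ge\Big(1-\frac1r\Big)\varphi^+\big(d-(k+1)\delta^{-r}\big)-\frac{r\sqrt\delta}2\,d .$$
Choose $r$ large, then $\delta$ small, and then $q$ large. Since $(k+1)/d\le2/q$, the right side exceeds $\rho\,d\varphi^-$. The distribution of the output does not depend on $a$, so the algorithm fails on some $\mathbf C_a$. ∎

The distance between two columns is determined by the 2-profile. The re-selection step of LocalSearch changes the usage matrix but not the basis. This answers the question from the introduction for every possible $k$-median routine.

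**Corollary 2.12.** *No algorithm that partitions the columns using only their pairwise distances has a ratio below 2 for the DBPP for all $k$, even if its medians are afterwards re-selected optimally.*

## 3 Related work

The DBP and both algorithms come from [Mie05]; see also the journal version [MMG+08] and the survey [MN20]. The known lower bounds are computational. They include the inapproximability of the exact problem [CHHK14] and a doubly exponential time bound under the Exponential Time Hypothesis [CIK16]. For fixed $k$ there are approximation schemes [BBB+19, FGL+20], so by Theorem 2.4 they must use more than the supports of small itemsets. We know of no earlier bounds on the order needed for the DBP. A factor 2 also appears for $k$-median in $\ell_\infty$, there as an NP-hardness result [CKL21].

What small itemsets determine has been studied as approximate inclusion–exclusion [LN90] and as bounded indistinguishability [BIVW16]. Moments of order $O(\log M)$ identify a mixture of $M$ subcubes [CM19]. For noiseless data we have $M\le2^k$, so order $O(k)$ is enough. The exponential threshold found here is caused by asking for a ratio in the presence of noise.

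Several of our tools are borrowed.

- Lemma 2.2 is a dual form of Markov's inequality, whose use for Boolean functions goes back to [NS94].
- The labels are the antichain covers of [CGP81] and the superimposed codes of [KS64].
- Moment matching against $|x|$, as in Lemma 2.9, is standard in statistics [LNS99, CL11].
- The halving procedure in Section 4.2 follows Kothari [Kot14], who builds on work of Littlestone and Hegedűs. Lemma 4.2 is close to partial identification [WY16].
- Separating distance scales by sampling coordinates is familiar from nearest neighbour search [KOR00].

Identifying one of $M$ strings takes $\Theta(\sqrt M)$ quantum queries in the worst case [Kot14]. To reach degree about $M^{1/4}$, we replace the one expensive search by a sum over coordinates, and then control this sum away from the $M$ strings.

## 4 Algorithms

Section 4.1 matches Theorem 2.11. Section 4.2 matches the exponent in Theorem 2.4.

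### 4.1 An algorithm for the disjoint version

**Theorem 4.1.** *For every $t\ge2$, the DBPP and the DDBP have algorithms of order $t$ with ratio $\rho_t$.*

*Proof.* Take $P$ from Definition 2.7, and replace $\varphi$ by $P$ in the loss. In the DDBP, the error on uncovered columns is linear in the row and is kept as it is. For each basis, the new loss is a sum over rows of a polynomial of degree at most $t$, so the profile determines it. It lies between the true loss and $\rho_t$ times the true loss. Return a basis that minimizes it. ∎

### 4.2 An algorithm for the general case

The algorithm is simple. Among all matrices $\mathbf C'$ with the given profile and all bases $\mathbf B'$ with $k$ vectors, it finds a pair minimizing $\ell(\mathbf C',\mathbf B')$, and returns $\mathbf B'$. The analysis needs two interpolation lemmas.

The *majority* of a set $V\subseteq\{0,1\}^d$ is taken coordinatewise, with ties resolved to 0. In each coordinate, at most half of $V$ differs from it.

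**Lemma 4.2.** *Let $U\subseteq\{0,1\}^d$ and $|U|\le M$. Every function $\eta\colon U\to[-1,1]$ extends to a polynomial of degree at most $\log M$ whose absolute value on $\{0,1\}^d$ is at most $(3d)^{\log M}$.*

*Proof.* Use induction on $\lfloor\log M\rfloor$. If $|U|\le1$, take a constant. Otherwise let $\mathbf z$ be the majority of $U$, and put $\eta(\mathbf z)=0$ if $\mathbf z\notin U$.

On the set $\{\mathbf w\in U:w_i\ne z_i\}$, extend the function $(\eta(\mathbf w)-\eta(\mathbf z))/\operatorname{dist}(\mathbf w,\mathbf z)$ to a polynomial $P_i$. This set has at most $M/2$ elements, and the function is bounded by 2. Then $\eta(\mathbf z)+\sum_i[y_i\ne z_i]P_i(\mathbf y)$ is the required extension. ∎

We construct the next polynomial from quantum query algorithms, using only two published facts.

- If an algorithm makes at most $T$ queries to $\mathbf y\in\{0,1\}^d$, the probability of each output is a polynomial in $\mathbf y$ of degree at most $2T$ [BBC+01].
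- For $A\subseteq[d]$, $\mathbf x\in\{0,1\}^d$ and $\theta,\varepsilon\in(0,1/2)$, there is an algorithm $\mathrm{Search}(A,\mathbf x)$ that makes $O(\theta^{-1/2}\log(1/\varepsilon))$ queries. It returns either an index $i\in A$ with $y_i\ne x_i$, or "none". If such indices exist and form at least a fraction $\theta$ of $A$, it returns one with probability at least $1-\varepsilon$ [BBHT98]. We say that it *fails* if it returns "none" in this case.

**Lemma 4.3.** *Let $U\subseteq\{0,1\}^d$ be nonempty, with $|U|\le M$ and $M\ge2$. Every $f\colon U\to\{0,1\}$ extends to a polynomial $Q$ of degree $O(M^{1/4}\log^3(Md))$ such that*
$$|Q(\mathbf y)|\le17\operatorname{dist}(\mathbf y,U)\qquad\text{for all }\mathbf y\in\{0,1\}^d\setminus U.$$

*Proof.* Put $f=0$ outside $U$, and let $s=\lceil\sqrt M\,\rceil$. All searches use $\theta=1/(8s)$ and a value $\varepsilon\le1/d$ that is fixed below.

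*Step 1: halving.* For a set $V\subseteq U$ with $|V|\le(\tau+1)s$, the procedure $\mathrm{Reduce}(V,\tau)$ is the following.

1. Let $\mathbf z$ be the majority of $V$. Put $V'=V$ and $A=\emptyset$.
2. While more than $\tau$ vectors of $V'$ differ from $\mathbf z$ in some coordinate $i$, add $i$ to $A$ and delete these vectors from $V'$.
3. Run $\mathrm{Search}(A,\mathbf z)$. If it returns $i$, replace $V$ by $\{\mathbf w\in V:w_i\ne z_i\}$ and go to line 1. Otherwise return $(V',\mathbf z)$.

We always have $|A|\le s$, so a single disagreement is a large enough fraction of $A$. There are at most $\log M+1$ searches.

In every coordinate, at most $\tau$ vectors of the returned set differ from $\mathbf z$. If $\mathbf y\in V$ and no search fails, then $\mathbf y$ is in the returned set. For $\tau=0$ this means $\mathbf z=\mathbf y$.

*Step 2: test sets.* Fix $\mathbf z$, and write $\Delta(\mathbf w)=\{i:w_i\ne z_i\}$. Put $I_0=[d]$ and $U_0=U$. While $I_j\ne\emptyset$, define
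$$U_{j+1}=\{\mathbf w\in U_j:|\Delta(\mathbf w)\cap I_j|<|I_j|/(2s)\},$$
$$I_{j+1}=\{i\in I_j:\ i\in\Delta(\mathbf w)\text{ for more than }s\text{ vectors }\mathbf w\in U_{j+1}\}.$$
Counting incidences gives $s|I_{j+1}|\le M|I_j|/(2s)$. Hence $|I_{j+1}|\le|I_j|/2$, and there are at most $\log d+1$ rounds.

For $i\in I_j\setminus I_{j+1}$, let $U^i$ consist of the at most $s$ vectors $\mathbf w\in U_{j+1}$ with $i\in\Delta(\mathbf w)$. The collection $\mathcal A_i$ consists of all nonempty sets $I_{j'}$, together with the sets
$$A_{i,R}=\bigcup\{\Delta(\mathbf w):\mathbf w\in U^i,\ |\Delta(\mathbf w)|<2R\}$$
for the powers of two $R\le d$. Say that a set $Y\ni i$ is *visible from $i$* if some $A\in\mathcal A_i$ satisfies $Y\subseteq A$ and $|A|\le2s|Y|$.

We claim the following.

> (∗) For every $\mathbf w\in U$ there is a set $X\subseteq\Delta(\mathbf w)$ such that $X$ is visible from every $i\in X$, and $\Delta(\mathbf w)$ is visible from every $i\in\Delta(\mathbf w)\setminus X$.

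Let $j$ be the first index with $\mathbf w\notin U_{j+1}$, and put $X=\Delta(\mathbf w)\cap I_j$. If there is no such index, put $X=\emptyset$. For $i\in X$, the set $A=I_j$ works.

Every other $i\in\Delta(\mathbf w)$ was removed in a round that $\mathbf w$ survived, so $\mathbf w\in U^i$. Choose $R$ with $R\le|\Delta(\mathbf w)|<2R$. Then $A_{i,R}$ contains $\Delta(\mathbf w)$ and has at most $2Rs$ elements. This proves (∗).

*Step 3: the polynomial.* Let $\pi_{V,\mathbf z}(\mathbf y)$ be the probability that $\mathrm{Reduce}(U,s)$ returns $(V,\mathbf z)$. For each possible output $(V,\mathbf z)$ and each $i$, consider the following algorithm.

1. Run $\mathrm{Reduce}(\{\mathbf w\in V:w_i\ne z_i\},0)$, and call the returned vector $\hat{\mathbf w}$. The input set has at most $s$ elements, as required.
2. Run $\mathrm{Search}(A,\hat{\mathbf w})$ for every $A\in\mathcal A_i$, where $\mathcal A_i$ is defined with respect to $\mathbf z$.
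3. If all searches in line 2 return "none" and $\hat{\mathbf w}\ne\mathbf z$, output $(f(\hat{\mathbf w})-f(\mathbf z))/|\Delta(\hat{\mathbf w})|$. Otherwise output 0.

Let $g_{V,\mathbf z,i}(\mathbf y)\in[-1,1]$ be the expected output, and define
$$Q_0(\mathbf y)=\sum_{V,\mathbf z}\pi_{V,\mathbf z}(\mathbf y)\Big(f(\mathbf z)+\sum_i[y_i\ne z_i]\,g_{V,\mathbf z,i}(\mathbf y)\Big).$$
Each of these algorithms makes at most $N=O(\log(Md))$ searches. So $Q_0$ has degree $O(M^{1/4}N\log(1/\varepsilon))$.

*Step 4: values on $U$.* Let $\mathbf y\in U$. With probability at least $1-N\varepsilon$, the output of $\mathrm{Reduce}(U,s)$ satisfies $\mathbf y\in V$. Fix such an output.

For $i\in\Delta(\mathbf y)$, we get $\hat{\mathbf w}=\mathbf y$ with probability at least $1-N\varepsilon$, and then no search in line 2 can find an index. Thus $g_{V,\mathbf z,i}(\mathbf y)$ is within $2N\varepsilon$ of $(f(\mathbf y)-f(\mathbf z))/|\Delta(\mathbf y)|$. The bracket in $Q_0$ is therefore within $2dN\varepsilon$ of $f(\mathbf y)$.

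For the other outputs, the bracket is within $d+1$ of $f(\mathbf y)$. Hence $|Q_0(\mathbf y)-f(\mathbf y)|\le4dN\varepsilon$.

*Step 5: values elsewhere.* Fix any $\mathbf y$ and any output $(V,\mathbf z)$. Let $\mathbf w\in U$ be nearest to $\mathbf y$, at distance $D$. We bound $\sum_{i\in\Delta(\mathbf y)}|g_{V,\mathbf z,i}(\mathbf y)|$.

The indices outside $\Delta(\mathbf w)$ contribute at most $D$. By (∗), the others fall into two groups. For each group there is one set $Y\subseteq\Delta(\mathbf w)$ that contains the group and is visible from all its members. If $|Y|\le2D$, the group contributes at most $2D$.

Otherwise more than half of $Y$ lies in $\Delta(\mathbf y)$. Take $i$ in the group and the corresponding set $A\in\mathcal A_i$. There are two cases.

- If $|\Delta(\hat{\mathbf w})|\le|Y|/4$, then $\mathbf y$ and $\hat{\mathbf w}$ differ in more than $|Y|/4\ge|A|/(8s)$ coordinates of $A$. The output is then 0 with probability at least $1-\varepsilon$.
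- If $|\Delta(\hat{\mathbf w})|>|Y|/4$, the output has absolute value at most $4/|Y|$.

So $|g_{V,\mathbf z,i}(\mathbf y)|\le4/|Y|+\varepsilon$, and the group contributes at most $4+d\varepsilon\le5$. Altogether,
$$|Q_0(\mathbf y)|\le1+D+2(2D+5)=5D+11.$$

*Step 6: correction.* Choose $\varepsilon=1/(4dN(3d)^{\log M})$, so that $\log(1/\varepsilon)=O(\log^2(Md))$. By Step 4 and Lemma 4.2, the function $f-Q_0$ on $U$ extends to a polynomial of degree at most $\log M$ that is bounded by 1. Add this polynomial to $Q_0$. The sum equals $f$ on $U$. Elsewhere $D\ge1$, and its absolute value is at most $5D+12\le17D$. ∎

**Theorem 4.4.** *For some $t=O(2^{k/4}(k+\log d)^3)$, the above algorithm of order $t$ has ratio at most $1+70(k+1)(1+\log d)$ for the DBP.*

*Proof.* Let $t$ be the degree bound of Lemma 4.3 for $M=2^{k+1}$. Let $\mathbf B$ be an optimal basis for $\mathbf C$, and put $W=W(\mathbf B)$ and $W'=W(\mathbf B')$. Write $\mathrm{OPT}=\mathrm{OPT}_k(\mathbf C)$. Since the pair $(\mathbf C,\mathbf B)$ was considered, $\ell(\mathbf C',\mathbf B')\le\mathrm{OPT}$.

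For a row $\mathbf c$ of $\mathbf C$, let $w(\mathbf c)$ be a nearest vector of $W$. For a row $\mathbf c'$ of $\mathbf C'$, let $w'(\mathbf c')$ be a nearest vector of $W'$.

Fix $R\ge1$, and let $n_R$ be the number of rows with $\operatorname{dist}(w(\mathbf c),W')\ge R$. Choose $J\subseteq[d]$ by including each column independently with probability $p=\min\{1,(k+1)/R\}$. A subscript $J$ means that the coordinates outside $J$ are set to 0.

Apply Lemma 4.3 to $U=W_J\cup W'_J$, with $f=0$ on $W'_J$ and $f=1$ on the rest of $U$. For all $\mathbf y$ and all $\mathbf u\in U$, the resulting polynomial satisfies
$$Q(\mathbf y)\ge f(\mathbf u)-18\operatorname{dist}(\mathbf y,\mathbf u).$$
If $f(\mathbf u)=0$, it also satisfies $Q(\mathbf y)\le17\operatorname{dist}(\mathbf y,\mathbf u)$.

The two matrices have the same $t$-profile, so $\sum_{\mathbf c}Q(\mathbf c_J)=\sum_{\mathbf c'}Q(\mathbf c'_J)$. Therefore
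$$\sum_{\mathbf c}f(w(\mathbf c)_J)\le18\sum_{\mathbf c}\operatorname{dist}(\mathbf c_J,w(\mathbf c)_J)+17\sum_{\mathbf c'}\operatorname{dist}(\mathbf c'_J,w'(\mathbf c')_J).$$
The right side has expectation at most $35p\,\mathrm{OPT}$.

If $\operatorname{dist}(w(\mathbf c),W')\ge R$, then $w(\mathbf c)_J\in W'_J$ with probability at most $2^k(1-p)^R\le1/2$. So the left side has expectation at least $n_R/2$. It follows that $R\,n_R\le70(k+1)\mathrm{OPT}$.

Every nonnegative integer is at most the sum of the powers of two that do not exceed it. By the triangle inequality,
$$\ell(\mathbf C,\mathbf B')\le\mathrm{OPT}+\sum_{R=1,2,4,\dots\le d}R\,n_R\le\big(1+70(k+1)(1+\log d)\big)\mathrm{OPT}.\qquad∎$$

Theorems 2.4 and 4.4 together locate the threshold.

**Corollary 4.5.** *Fix $0<\varepsilon<1/4$, and consider the DBP for large $k$ on matrices with at most $2^k$ columns. Every algorithm of order $2^{(1/4-\varepsilon)k}$ has ratio at least $2^{(2\varepsilon-o(1))k}$. Some algorithm of order $2^{(1/4+\varepsilon)k}$ has ratio $O(k^2)$.*

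## 5 Conclusions and future work

We have determined how much the supports of small itemsets reveal about a discrete basis. For disjoint bases, pairs give ratio exactly 2 and order $t$ gives exactly $\rho_t$. For general bases on at most $2^k$ columns, a ratio polynomial in $k$ becomes possible at order $2^{k/4+o(k)}$.

Several questions remain. We do not know whether order $2^{k/4}\operatorname{poly}(k)$ gives a constant ratio independent of $d$, or whether $\sqrt k$ in Theorem 2.5 can be replaced by $\Omega(k)$. Our general lower bounds concern the multiplicative ratio on data with little noise, and the order needed for a given additive error is a separate question. Finally, it would be useful to know whether an algorithm of order $t$ can approach $\rho_t$ in polynomial time.

## References

[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

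[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[BBHT98] M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46, 1998.

[Ber14] S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1914.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[CGP81] D. de Caen, D. Gregory, and N. Pullman. The Boolean rank of zero-one matrices. In *Third Caribbean Conference on Combinatorics and Computing*, 1981.

[CHHK14] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer. Nearly tight approximability results for minimum biclique cover and partition. In *ESA*, 2014.

[CIK16] L. S. Chandran, D. Issac, and A. Karrenbauer. On the parameterized complexity of biclique cover and partition. In *IPEC*, 2016.

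[CKL21] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *SODA*, 2021.

[CL11] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

[FGL+20] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Transactions on Algorithms*, 16(1), 2020.

[KOR00] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.

[Kot14] R. Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014. arXiv:1311.7685.

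[KS64] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

[LN90] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[Mie05] P. Miettinen. *The Discrete Basis Problem.* M.Sc. thesis, University of Helsinki, 2005.

[MMG+08] P. Miettinen, T. Mielikäinen, A. Gionis, G. Das, and H. Mannila. The discrete basis problem. *IEEE Transactions on Knowledge and Data Engineering*, 20(10), 2008.

[MN20] P. Miettinen and S. Neumann. Recent developments in Boolean matrix factorization. In *IJCAI*, 2020. arXiv:2012.03127.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

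[Riv69] T. Rivlin. *An Introduction to the Approximation of Functions.* Blaisdell, 1969.

[WY16] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102, 2016.
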